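# The User Traffic Cost of a Fixed Delivery Order for Large Contracts in Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed delivery, a publisher wants to fulfill its advertising contracts with as few user visits as possible. Zhang et al. (2017) bound this traffic from below by a flow value $Z$. Their baselines include Degree-Greedy, Probability-Greedy and High Water Mark (HWM). All three serve the campaigns in a fixed order, chosen by a guess at which campaigns are difficult. We ask how good the *best* order is.

With $m$ campaigns, each of the three published orders can need a traffic forecast of $\Omega(m)Z$ to cover all contracts. We give a polynomial-time algorithm that always finds an order needing at most $2Z$, both for strict priority and for HWM. When users are i.i.d. from a known distribution and every contract has size at least $w\ge\ln 2m$, its competitive ratio is $2+O(\sqrt{\ln(2m)/w})$. The factor 2 is optimal for the forecast needed by HWM, and for strict priority as the number of ad slots per page grows. For strict priority with one slot we prove a lower bound of $e/2$. Finally, if every campaign may appear twice in the list, a forecast of exactly $Z$ is enough.

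## 1 Introduction

A guaranteed delivery (GD) contract promises an advertiser a number of exposures to users of specified types. Zhang et al. (2017) measure a delivery policy by the user traffic it consumes before all contracts are fulfilled. Their policy follows a maximum flow and keeps a counter for each edge between a campaign and a user type.

A simpler design ranks the campaigns once and uses the same ranking for every user. Under the *priority rule*, a user sees the first unfinished campaign that targets her. Under the *HWM rule* (Chen et al. 2012), campaigns claim fixed shares of their targeted traffic, and the ranking settles conflicts. Neither rule stores any delivery data for individual user types.

Existing rankings put "difficult" campaigns first, where difficulty means a small degree, a small eligible supply, or a similar score. Zhang et al. were surprised to find ranking by degree the runner-up in their experiments. This raises two questions.

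- Does every instance have an order that is within a constant factor of the optimal traffic?
- If some loss is unavoidable, how much must be added to a ranking to remove it?

The obstacle is that difficulty depends on the order. Moving a starved campaign forward may starve others, and it is not clear that repeating this repair ever ends.

### 1.1 Contributions

The *planned traffic* of an order is the smallest forecast with which it covers every contract, when each type arrives at exactly its expected rate. The table gives the worst-case ratio of planned traffic to $Z$.

| Rule | Published orders | Best order | Two entries per campaign |
|---|---|---|---|
| HWM | $\Theta(m)$ | $2$ | $1$ |
| Priority, one slot | $\Theta(m)$ | between $e/2$ and $2$ | $1$ |
| Priority, $k$ slots | not studied here | between $2k/(k+1)$ and $2$ | $1$ |

*An order within a factor of two.* We find such an order with at most $m(m-1)/2$ promotions (Theorem 2). The main idea is that a promoted campaign also keeps its old positions until the computation ends. This makes the process monotone, and all the old positions of a campaign together absorb less than one extra copy of its demand. Theorem 1 gives the lower bounds, and Proposition 3 treats the published orders.

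*Two entries remove the loss.* Every contract can be cut into two parts so that a suitable order of the parts has planned traffic exactly $Z$. A list within a factor $1+1/r$ is found in $O(rm^2)$ steps (Theorem 3).

*Guarantees under random traffic.* When the smallest contract is much larger than $\ln 2m$, these lists have competitive ratios $2+o(1)$ and $1+o(1)$ (Theorem 4). The error terms do not depend on the number of types or on their probabilities. Our lower bounds for the priority rule also hold for competitive ratios. Those for HWM concern planned traffic only.

### 1.2 Related Works

Chen et al. (2012) sort contracts by eligible supply and note that HWM accepts other orders. They present their choice as a heuristic. SHALE (Bharadwaj et al. 2012) refines HWM with dual variables. Compact plans that are optimal or nearly so are known when each type may be split according to dual variables or weights (Vee, Vassilvitskii and Shanmugasundaram 2010; Agrawal, Zadimoghaddam and Mirrokni 2018). Theorem 3 shows that a deterministic priority list, or HWM itself, can do as well. We know of no earlier constant bound on the traffic of the best order under either rule.

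The closest results are in scheduling. With one type and $k$ slots, the priority rule is list scheduling on $k$ identical machines. In that case the factor 2 goes back to Graham (1966), the gap to preemptive schedules is $2k/(k+1)$ (Braun and Schmidt 2003), and McNaughton (1959) attains the optimum with two pieces per job. Our upper bounds allow arbitrary targeting, and indeed any polymatroid (Appendix B). With one slot and equally likely types, the priority rule is fractional greedy load balancing, or water-filling. For an adversarial order, greedy balancing loses a logarithmic factor (Azar, Naor and Rom 1995) and water-filling is minimax optimal (Banerjee, Deo-Campo Vuong and Kleinberg 2026). Here the publisher chooses the order.

Fixed rankings are also used to maximize the size of an online matching (Karp, Vazirani and Vazirani 1990; Eden, Feige and Feldman 2018; Aamand, Chen and Indyk 2022). Eden et al. discuss repeatedly moving unmatched vertices forward, and give evidence that this process is hard to analyze. Serial dictatorship reaches every Pareto optimal matching when demands are one (Abdulkadiroğlu and Sönmez 1998). Banerjee, Eichhorn and Kempe (2022) give a related characterization with quotas, using one turn per unit of quota. Caragiannis and Rathi (2023) study the choice of the order as a welfare maximization problem.

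Our levels resemble the labels of Goldberg and Tarjan (1988). Proposition 1 is of the same kind as the standard monotonicity of greedy matching, and as Fact 1 of Zhang et al., which inserts users where we insert campaigns.

## 2 Fixed Order Delivery Model

We follow the notation of Zhang et al. A bipartite graph joins a set $A$ of $m$ campaigns $a_i$ to the user types $u_j$ that they target, and $\Gamma(\cdot)$ denotes a neighborhood. Campaign $a_i$ targets at least one type and requires a positive integer number $W_i$ of exposures. Write $W(S)=\sum_{a_i\in S}W_i$, $M=W(A)$ and $w=\min_iW_i$.

Users are independent and have type $u_j$ with known probability $p_j>0$. Each user can see up to $k$ ads from distinct campaigns. The basic model is $k=1$, and larger $k$ is the multiple delivery setting. Let $E(\pi)$ be the expected number of users until policy $\pi$ fulfills all contracts. Let $E(OPT)$ be the optimal value when earlier decisions may be revised. The competitive ratio compares $E(\pi)$ with $E(OPT)$.

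For $S\subseteq A$ define
$$f(S)=\sum_jp_j\min\{k,|S\cap\Gamma(u_j)|\},\qquad Z=\max_{S\ne\emptyset}\frac{W(S)}{f(S)}.$$
The marginal $f(a\mid S)=f(S\cup\{a\})-f(S)$ is nonnegative and nonincreasing in $S$. The value $Z$ can be computed by maximum flow, and for $k=1$ it is the $Z_{flow}$ of Zhang et al. They prove
$$E(OPT)\ge Z. \tag{1}$$
Their argument works for every $k$. The sum of $\min\{k,|S\cap\Gamma(u)|\}$ over the types $u$ of the first $OPT$ users is at least $W(S)$, and by Wald's identity its mean is $f(S)E(OPT)$.

**Lists.** A *list* $\omega$ is a sequence of entries $v=1,\dots,N$. Entry $v$ has a campaign $a(v)$ and a real quota $q_v\ge0$. An *order* has one entry for each $a_i$, with quota $W_i$. A *two-entry list* has at most two entries for each $a_i$, with quotas summing to $W_i$. Under each rule, an entry has a parameter $\gamma_v\in[0,1]$. The parameters determine its *yield* $y_v$, the number of exposures it obtains per user.

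**Priority rule.** A user sees the first $k$ distinct campaigns that target her among the unfinished entries, or all of them if there are fewer. Each exposure is credited to the first unfinished entry of its campaign. For integer quotas we call this policy $\pi_\omega$. If entry $v$ stays unfinished during the first fraction $\gamma_v$ of the traffic, its yield is
$$y_v=\int_0^{\gamma_v}f\big(a(v)\mid B_v(t)\big)\,dt,\qquad B_v(t)=\{a(v'):v'<v,\ \gamma_{v'}>t\}. \tag{2}$$

**HWM rule** ($k=1$). The parameter is a serving rate. Going down the list, each entry that targets the user claims probability $\gamma_v$ of serving her, or whatever probability remains. Thus
$$y_v=\sum_{u_j\in\Gamma(a(v))}p_j\min\Big\{\gamma_v,\Big(1-\sum_{v'<v:\ a(v')\in\Gamma(u_j)}\gamma_{v'}\Big)^+\Big\}. \tag{3}$$

Our algorithms use only the following properties.

**Fact 1.** *Under both rules:*

*(a) The yield $y_v$ is continuous in the parameters and does not depend on later entries. It vanishes at $\gamma_v=0$ and is nondecreasing in $\gamma_v$. It does not increase when an earlier parameter is raised or an entry is inserted before $v$.*

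*(b) If an earlier entry of the same campaign has parameter 1, then $y_v=0$.*

*(c) If every campaign in $S$ has an entry with parameter 1, then $\sum_vy_v\ge f(S)$.*

*Proof.* Parts (a) and (b) can be read from (2) and (3). The total yields under the two rules telescope to
$$\int_0^1f(B_{N+1}(t))\,dt\qquad\text{and}\qquad\sum_jp_j\min\Big\{1,\sum_{v:\ a(v)\in\Gamma(u_j)}\gamma_v\Big\},$$
which gives (c). ∎

The *planned traffic* $T(\omega)$ is the least $T$ for which some parameters satisfy $Ty_v\ge q_v$ for all $v$. The value $T_0=\sum_vq_v/f(\{a(v)\})$ is feasible: take $\gamma_v=q_v/(T_0f(\{a(v)\}))$ for HWM, and the partial sums of these numbers for the priority rule. The minimum therefore exists by compactness. For orders and two-entry lists,
$$Z\le T(\omega)\le mZ. \tag{4}$$
The upper bound holds because $T_0\le mZ$. For the lower bound, delete all entries of campaigns outside $S$. The remaining yields do not decrease, and by the formulas above they sum to at most $f(S)$.

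**Fitting.** To *fit* a list at traffic $T$, set the parameters from front to back. The *supply* $s_v$ of entry $v$ is the value of $Ty_v$ at $\gamma_v=1$.

- If $s_v<q_v$, call the entry *short* and set $\gamma_v=1$.
- Otherwise take the least $\gamma_v$ with $Ty_v=q_v$.

In either case the entry *receives* $\min\{q_v,s_v\}$. For HWM this is the offline phase of Chen et al. A fit takes polynomial time: each step solves a piecewise linear equation, and the parameters satisfy a triangular linear system with coefficients of polynomial size.

No entry is short if and only if $T\ge T(\omega)$. Indeed, given feasible parameters $\gamma'$, induction with Fact 1(a) shows that each $v$ is not short and has $\gamma_v\le\gamma'_v$. The converse is immediate.

For the priority rule we also use *finishing times*. Let $c_v$ be the least number with
$$\int_0^{c_v}f\big(a(v)\mid\{a(v'):v'<v,\ c_{v'}>t\}\big)\,dt=q_v. \tag{5}$$
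The fit has $\gamma_v=c_v/T$ until the first entry with $c_v>T$, which is short. Hence $T(\omega)=\max_vc_v$.

## 3 Theoretical Analysis

We first show that every order can lose a constant factor. We then construct good orders and two-entry lists, and finally pass to random traffic.

### 3.1 Lower Bounds for All Orders

**Theorem 1.** *For every $m\ge2$, $k\ge1$ and $w\ge1$, each of the following holds for every order $\omega$ on some instance whose demands all equal $w$.*

*(i) Under HWM with $m$ campaigns, $T(\omega)\ge\frac{2(m-1)}{m+1}Z$.*

*(ii) Under the priority rule with $k$ slots and $k+1$ campaigns, $T(\omega)=\frac{2k}{k+1}Z$.*

*(iii) Under the priority rule with one slot and $m$ campaigns, $T(\omega)=\frac12\big(1+\frac1{m-1}\big)^{m-1}Z$. This factor tends to $e/2$.*

*Proof.* (i) Take a common type of probability $1/2$, targeted by all campaigns. Give each campaign a private type of probability $1/(2m)$. Then $f(S)\ge|S|/m$, with equality at $A$, so $Z=mw$.

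Suppose $T<2Z$ is feasible. The private type of the last campaign supplies less than $w$. That campaign must therefore get some of the common type, so $\sum_{v<m}\gamma_v<1$. Every entry satisfies $w\le T\gamma_v(m+1)/(2m)$. Summing over $v<m$ gives $(m-1)w<T(m+1)/(2m)$, as required.

(ii) This is the classical scheduling example. Take one type targeted by all campaigns, so $Z=(k+1)w/k$. The first $k$ campaigns finish at time $w$, and the last at time $2w$.

(iii) For each pair of campaigns take a type of probability $p=1/\binom m2$, targeted by that pair. Sharing each type equally shows $f(S)\ge|S|/m$, so again $Z=mw$. For $a\notin S$ we have $f(a\mid S)=p(m-1-|S|)$. Thus $c_1=Z/2$.

Suppose $c_1\le\dots\le c_{v-1}$. By a time $c\ge c_{v-1}$, entry $v$ obtains
$$p\Big((m-1)c-\sum_{v'<v}c_{v'}\Big)$$
exposures. At $c=c_{v-1}$ this equals $w-pc_{v-1}<w$. Hence $c_v=c_{v-1}+c_{v-1}/(m-1)$, and the formula for $T(\omega)=c_m$ follows. ∎

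### 3.2 Delivery Order Design

In the next two subsections the rule and the traffic $T$ are fixed. The starting point is that additional demand never helps another entry.

**Proposition 1.** *Suppose $\omega'$ is obtained from $\omega$ by inserting entries and raising quotas. After both lists are fitted, every entry $v$ of $\omega$ satisfies $s'_v\le s_v$ and $\gamma'_v\ge\gamma_v$.*

*Proof.* We use induction along $\omega$. By the induction hypothesis and Fact 1(a), each value of its own parameter gives $v$ no more yield in $\omega'$ than in $\omega$. In particular $s'_v\le s_v$.

If $v$ is short in $\omega'$, then $\gamma'_v=1\ge\gamma_v$. Otherwise the value $\gamma'_v$ gives $v$ at least $q'_v\ge q_v$ exposures in $\omega$. So $v$ is not short in $\omega$, and $\gamma_v\le\gamma'_v$ by continuity. ∎

Under these changes a short entry stays short, and an entry with unchanged quota does not receive more. In the other direction, deleting entries and lowering quotas cannot reduce any supply.

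Our algorithms give every entry an integer *level*. The list is sorted by decreasing level, with ties broken by campaign index. Let $L_\ell$ be the set of campaigns with an entry at level $\ell$. Each campaign will occupy consecutive levels starting from 0, so $A=L_0\supseteq L_1\supseteq\cdots$.

**Algorithm 1: Promotion**

1. For each $a_i$, create an entry of quota $W_i$ at level 0.
2. Fit the list at traffic $T$.
3. If the first entry of some campaign $a_i$ is short, add an entry for $a_i$ one level above it, with quota $W_i$. Keep all old entries and return to Step 2.
4. Otherwise delete every entry except the first of each campaign, and output the resulting order.

**Theorem 2.** *Under either rule, if $T\ge2Z$, then Algorithm 1 stops after at most $m(m-1)/2$ promotions and outputs an order with $T(\omega)\le T$. In particular, an order with planned traffic at most $2Z$ can be found in polynomial time.*

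*Proof.* An entry ceases to be the first of its campaign only when it is short. By Proposition 1, in every fit in Step 2 all entries other than first entries are short.

Consider any such fit and any $\ell$ with $L_{\ell+1}\ne\emptyset$. Let $P$ be the prefix formed by the entries of level at least $\ell$. We bound the total that $P$ receives in two ways.

Each campaign in $L_{\ell+1}$ has a short entry at level $\ell$, and short entries have parameter 1. By Fact 1(c), applied to the list $P$, the total is at least
$$Tf(L_{\ell+1})\ge\frac TZ\,W(L_{\ell+1}).$$

On the other hand, the first entries in $P$ receive at most $W(L_\ell)$. The second entries in $P$ belong to the campaigns of $L_{\ell+1}$. They are short, so they receive strictly less than $W(L_{\ell+1})$. Every other entry follows a short entry of its own campaign and receives nothing, by Fact 1(b).

Combining the two bounds gives
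$$\Big(\frac TZ-1\Big)W(L_{\ell+1})<W(L_\ell). \tag{6}$$
Since $T\ge2Z$, the set $L_{\ell+1}$ is a proper subset of $L_\ell$. Thus every nonempty $L_\ell$ has at most $m-\ell$ members. The number of promotions so far is $\sum_{\ell\ge1}|L_\ell|\le m(m-1)/2$, so the algorithm stops.

At that point no first entry is short. By Proposition 1 this remains true after the deletions in Step 4. ∎

**Remark 1.** The algorithm can maintain an order while contracts are being signed, before delivery starts. A new contract is one more insertion at level 0. Suppose that the final set of contracts satisfies $T\ge(2+\varepsilon)Z$. Then (6) gives $W(L_\ell)\le M(1+\varepsilon)^{-\ell}$. Over the whole booking period, the promoted contracts therefore have total demand at most $M/\varepsilon$, counted with repetition.

### 3.3 Optimal Delivery with Two Entries

The factor 2 comes from promoting a whole contract at once. We now promote it in steps of $W_i/r$, for an integer $r\ge1$.

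**Algorithm 2: Gradual Promotion**

1. For each $a_i$, create an entry of quota $W_i/r$ at level 0.
2. Fit the list at traffic $T=(1+1/r)Z$. Let $x_i$ be the total received by the entries of $a_i$.
3. If some $x_i<W_i$, examine the first entry of $a_i$. If it is not short, raise its quota by $W_i/r$. If it is short, add an entry for $a_i$ one level above it, with quota $W_i/r$. Return to Step 2.
4. Otherwise, for each $a_i$, keep its first entry and let $b_i$ be its quota. If $b_i<W_i$, also keep its second entry and set that quota to $W_i-b_i$. Delete all other entries and output the list.

**Theorem 3.** *Under either rule, Algorithm 2 makes at most $rm(m+1)/2$ updates. It outputs a two-entry list with $T(\omega)\le(1+1/r)Z$, in which the quotas of $a_i$ are positive multiples of $W_i/r$. Moreover, there exists a two-entry list with real quotas and $T(\omega)=Z$.*

*Proof.* Three invariants hold in every fit in Step 2.

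First, all entries other than first entries are short, as in Theorem 2.

Second, every quota of $a_i$ is a multiple of $W_i/r$ and is at most $W_i$. Indeed, a quota $q$ is raised only when its entry receives all of it, and then $q\le x_i<W_i$.

Third, $x_i<(1+1/r)W_i$. This holds initially. An update for $a_i$ starts from $x_i<W_i$. The changed or new entry gains at most $W_i/r$, and by Proposition 1 no other entry gains anything.

Suppose that $L_{\ell+1}=L_\ell\ne\emptyset$. Every campaign of $L_\ell$ then has a short entry at level $\ell$. By Fact 1(c), the entries of level at least $\ell$ receive at least
$$Tf(L_\ell)\ge(1+1/r)W(L_\ell).$$
All these entries belong to campaigns of $L_\ell$, which contradicts the third invariant. Hence the nonempty sets $L_\ell$ are strictly nested, and there are at most $m(m+1)/2$ entries. By the second invariant, each accounts for at most $r$ updates.

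At termination $x_i\ge W_i$ for all $i$. The first entry of $a_i$ is not short, since otherwise Fact 1(b) would give $x_i<b_i\le W_i$. So it receives $b_i$. Entries after the second receive nothing. If $b_i<W_i$, a second entry therefore exists and has supply at least $W_i-b_i$. Step 4 only deletes entries and lowers quotas, so no supply decreases. The output thus has no short entry.

For the last claim let $r\to\infty$. There are finitely many sequences of at most $2m$ campaigns. Pass to a subsequence on which the output sequence is constant and its quotas and fitted parameters converge. By continuity, the limit satisfies $Zy_v\ge q_v$ for all $v$. Together with (4), this gives $T(\omega)=Z$. ∎

### 3.4 Random User Traffic

For large quotas, planned traffic controls actual consumption. The next proposition is proved in Appendix A.

**Proposition 2.** *Put $\eta(N,q)=\sqrt{(1+\ln2N)/q}$.*

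*(a) Under the priority rule, a list with $N$ entries and integer quotas at least $q\ge1$ satisfies*
$$\Big|\sqrt{E(\pi_\omega)/T(\omega)}-1\Big|\le\eta(N,q).$$

*(b) Under HWM, an order or two-entry list fitted at $T\ge T(\omega)$ consumes at most $(1+\eta(m,w))^2\,T$ users in expectation.*

**Theorem 4.** *Assume $w\ge\ln2m$. The following hold with absolute implied constants.*

*(i) Under either rule, the order produced by Algorithm 1 at $T=2Z$ has competitive ratio at most $2+O\big(\sqrt{\ln(2m)/w}\big)$.*

*(ii) Let $r=\lceil(w/\ln2m)^{1/3}\rceil$ and round the demands up to multiples of $r$. Under either rule, the list produced by Algorithm 2 has competitive ratio at most $1+O\big((\ln(2m)/w)^{1/3}\big)$.*

*(iii) Fix an instance and an order, and multiply all demands by an integer tending to infinity. Under the priority rule, $E(\pi_\omega)/E(OPT)\to T(\omega)/Z$.*

*Proof.* Part (i) combines (1), Theorem 2 and Proposition 2.

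For (ii), rounding multiplies $Z$ by at most $1+r/w$, and surplus exposures can be left blank. The output has at most $2m$ entries, with integer quotas at least $w/r$. Its ratio is therefore at most
$$(1+1/r)(1+r/w)\big(1+\eta(2m,w/r)\big)^2,$$
and the choice of $r$ gives the claim.

For (iii), scaling the demands leaves $T(\omega)/Z$ unchanged. We have $E(OPT)/Z\to1$ by (1) and the bound in (ii), which is a bound relative to $Z$. We have $E(\pi_\omega)/T(\omega)\to1$ by Proposition 2(a). ∎

**Remark 2 (Robustness).** Suppose the order is computed from estimates with $(1-\delta)p_j\le\hat p_j\le(1+\delta)p_j$, where $0\le\delta<1$. For fixed parameters, $f$ and the yields are linear in the probabilities, with nonnegative coefficients. Hence $\hat Z\le Z/(1-\delta)$ and $y_v\ge\hat y_v/(1+\delta)$. The order produced at traffic $2\hat Z$ therefore has true planned traffic at most $2\frac{1+\delta}{1-\delta}Z$.

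## 4 Comparison with Previous Orders

Degree-Greedy (DG) and Probability-Greedy (PG) use the priority rule with one slot. DG sorts by increasing degree. PG sorts by the increasing value of
$$\sum_{u_j\in\Gamma(a_i)}\frac{p_j}{W(\Gamma(u_j))},$$
which we compute once from the original demands. The published HWM order sorts by increasing eligible supply $f(\{a_i\})$. All three can come within a constant factor of the bound $mZ$ that every order satisfies.

**Proposition 3.** *For every $m\ge2$ and $\varepsilon>0$, there is an instance on which the DG order has $T(\omega)\ge(m-\varepsilon)Z$ and the PG order has $T(\omega)\ge(m-1-\varepsilon)Z$. For every odd $m\ge3$, there is an instance on which the published HWM order has $T(\omega)\ge\frac{m+5}6Z$.*

*Proof.* We give the types unnormalized weights. Normalizing them changes neither the orders nor $T(\omega)/Z$.

*DG and PG.* Let $K$ be a large integer and $W_i=K^{m-i}$. Type $u_i$ has weight $W_i$. It is targeted by $a_i$ and, if $i\ge2$, by $a_{i-1}$. In addition, $a_i$ has $2i$ private types of weight $W_i/K$ each. Since $f(S)\ge W(S)$, we have $Z\le1$.

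The degree of $a_i$ is $2i+2$ for $i<m$ and $2m+1$ for $i=m$. So the DG order is $a_1,\dots,a_m$. The PG value exceeds 1 for $i=1$. It equals $\frac2{K+1}+\frac{2i}K$ for $1<i<m$, and $\frac1{K+1}+\frac{2m}K$ for $i=m$. For large $K$, the PG order is thus $a_2,\dots,a_m,a_1$.

By (4), all finishing times are at most $m$. The types of $a_i$ other than $u_i$ therefore supply at most $\delta W_i$ exposures, where $\delta=m(2m+1)/K$. So $a_i$ must be served by $u_i$ for at least $1-\delta$ time. If $a_{i-1}$ precedes $a_i$, this service cannot start before $a_{i-1}$ finishes. Hence $T(\omega)\ge m(1-\delta)$ for DG and $T(\omega)\ge(m-1)(1-\delta)$ for PG. Take $K$ large enough that $m\delta\le\varepsilon$.

*HWM.* Write $m=2s+1$. Take two shared types of weight 2, and one large campaign of demand 4 that targets both. Add $2s$ small campaigns of demand 1. Each targets a private type of weight 1 and one shared type, with $s$ small campaigns on each shared type. Then $Z=1$. The eligible supplies are 3 and 4, so the large campaign is last.

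Fit the order at $T=T(\omega)$. The two groups of small campaigns are fitted identically, and the large campaign is not short. So neither shared type is exhausted before the last entry. Each small campaign then has rate $1/(3T)$. The supply of the large campaign is $4T(1-s/(3T))$, and this must be at least 4. Thus $T\ge1+s/3=(m+5)/6$. ∎

By Theorem 4(iii), DG and PG have competitive ratio $\Omega(m)$ even when all contracts are arbitrarily large. Their example uses demands of very different sizes. The HWM example uses only two sizes.

## 5 Conclusions and Future Works

A well-chosen fixed order needs at most twice the minimum planned traffic, and a second entry per campaign removes this loss. For large contracts the same factors hold asymptotically under random traffic. The linear worst-case losses of DG, PG and HWM thus come from the choice of order and can be repaired without changing the serving rule.

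Two questions remain. For the priority rule with one slot and a fixed type distribution, we have not determined the best constant, which lies in $[e/2,2]$. Also, the exactly optimal list in Theorem 3 is obtained as a limit, and we do not know how to compute one in polynomial time.

## Supplemental Material

### A Omitted Proofs

*Proof of Proposition 2.* Let the users arrive at the times of a rate-one Poisson process, independent of their types and of the policy. Let $\tau$ be the time at which delivery ends. The number of users consumed is independent of the interarrival times, so its mean is $E(\tau)$.

(a) Put $T=T(\omega)=\max_vc_v$ and fix $\lambda>0$. Define
$$D_v(t)=\{a(v'):v'<v,\ \lambda c_{v'}>t\}.$$
Call a user arriving at time $t<\lambda c_v$ *good for $v$* if $a(v)$ targets her, $a(v)\notin D_v(t)$, and fewer than $k$ campaigns of $D_v(t)$ target her. This has probability $f(a(v)\mid D_v(t))$. By (5), the number $X_v$ of good users is Poisson with mean $\lambda q_v$.

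Let $R_v(t)$ be the set of campaigns of earlier entries that are actually unfinished just before time $t$. An unfinished entry $v$ is served exactly when the three conditions above hold with $R_v(t)$ in place of $D_v(t)$. Shrinking this set preserves the conditions. We obtain two implications by induction on $v$.

- Suppose $X_v\ge q_v$ for all $v$. If all earlier entries $v'$ finish before $\lambda c_{v'}$, then $R_v(t)\subseteq D_v(t)$. Every good user then serves $v$ until it is finished, so $v$ finishes before $\lambda c_v$. Hence $\tau\le\lambda T$.
- Suppose $X_v<q_v$ for all $v$. If no earlier entry $v'$ finishes before $\lambda c_{v'}$, then $R_v(t)\supseteq D_v(t)$. Before time $\lambda c_v$, only good users can serve $v$, so it does not finish. Hence $\tau\ge\lambda T$.

The Chernoff bound for a Poisson variable gives the estimate $\exp(-q_v(\lambda-1-\ln\lambda))$ for $\Pr(X_v<q_v)$ when $\lambda>1$, and for $\Pr(X_v\ge q_v)$ when $\lambda<1$. Since $\ln\lambda\le2(\sqrt\lambda-1)$, we have $\lambda-1-\ln\lambda\ge(\sqrt\lambda-1)^2$.

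Put $V=\sqrt{\tau/T}-1$. A union bound with $\lambda=(1\pm z)^2$ gives
$$\Pr(|V|>z)\le2Ne^{-qz^2}\qquad(z>0),$$
where the lower tail is empty for $z\ge1$. Therefore
$$E(V^2)\le\int_0^\infty\min\{1,2Ne^{-qx}\}\,dx=\eta(N,q)^2.$$
Finally, $\sqrt{E(\tau)/T}=\|1+V\|_2$, which differs from 1 by at most $\|V\|_2$.

(b) HWM offers each user to $a_i$ with probability $\sum_{v:a(v)=a_i}y_v=W_i/T$, independently across users. Offers to a fulfilled campaign are left unused. The number of offers to $a_i$ by time $\lambda T$ is Poisson with mean $\lambda W_i$. With $V=\sqrt{\tau/T}-1$, the same Chernoff bound gives $\Pr(V>z)\le me^{-wz^2}$. Integrating as above yields $\|V^+\|_2\le\eta(m,w)$, and $\sqrt{E(\tau)/T}\le1+\|V^+\|_2$. ∎

### B Extensions of the Promotion Algorithms

The statements in this appendix concern the priority rule with traffic arriving at its expected rates.

**Time Windows and Varying Traffic.** Zhang et al. mention campaign time windows as a direction for further work. To allow them, replace $f$ in (2) by a piecewise constant family $(f_t)_{0\le t\le1}$ of monotone submodular functions with $f_t(\emptyset)=0$. Time windows correspond to $f_t(S)=f(S\cap A_t)$, where $A_t$ is the set of campaigns running at $t$. The family can also describe changing type probabilities and matroid constraints on a page.

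Fact 1 holds with $\bar f(S)=\int_0^1f_t(S)\,dt$ in part (c), by the same proof. Define $Z$ using $\bar f$. The analyses of both algorithms use nothing else about the rule, so we obtain the following.

- If $T\bar f(S)\ge2W(S)$ for all $S$, then Algorithm 1 finds an order that covers every contract with traffic $T$.
- If $T\bar f(S)\ge W(S)$ for all $S$, then some two-entry list does so. This condition is necessary for any delivery schedule.

With varying traffic, the factor 2 is optimal even for one slot. Take the instance of Theorem 1(i), but let the common type fill the first half of the traffic and the private types the second half. If $T<2Z$, the last campaign needs some of the common type. It gets none unless $T/2>(m-1)w$. Thus every order needs at least $2(1-1/m)Z$.

**Individual Deadlines.** Return to a fixed type distribution, and suppose some fractional schedule finishes each $a_i$ by time $d_i$. Then for every $S$,
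$$W(S)\le\int_0^\infty f(\{a_i\in S:d_i>t\})\,dt.$$
Set $T=2\max_id_i$ and $A_t=\{a_i:2d_i>Tt\}$. A change of variable gives $T\bar f(S)\ge2W(S)$, so Algorithm 1 applies.

In the fit of its output, every campaign finishes by the end of its window, because fitted parameters are least possible and no yield accrues afterwards. Removing the windows therefore changes no yield. So a single order finishes every campaign $a_i$ by time $2d_i$.
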